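\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Best}{\mathsf{Best}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Trim}{\mathsf{Trim}}
\newcommand{\Greedy}{\mathsf{Greedy}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\tv}{\tilde v}
\newcommand{\eps}{\varepsilon}

\title{Budget-Feasible Allocation Beyond Envy-Freeness up to One Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budget-feasible allocation, indivisible items are divided among agents with additive valuations and knapsack constraints, and the remaining items go to a charity.
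Gan, Li and Wu gave a polynomial-time $1/2$-approximation of \emph{envy-freeness up to one item} (EF1) for identical valuations.
Exact EF1 has since been achieved in polynomial time, whereas two more demanding notions, strong EF1 and feasible envy-freeness up to any item (FEFx), are NP-hard to achieve.
We show that polynomial time reaches beyond EF1.
For every fixed $k$, and for agent-specific values, sizes and budgets, we compute in polynomial time a budget-feasible allocation in which envy towards an affordable subset of any bundle disappears when \emph{any one of its $k$ most valuable items} is removed.
The exponent of the running time is linear in $k$, which is necessary under the Exponential Time Hypothesis.
The same algorithm achieves exact strong EF1 if budgets may be exceeded by an arbitrarily small fixed fraction.
For identical valuations, we achieve exact FEFx in polynomial time with relaxed budgets.
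An excess of any fixed fraction suffices when sizes and budgets are also identical, and an excess of three items per agent suffices for arbitrary sizes and budgets.
\end{abstract}

\section{Introduction}

Suppose that a set of indivisible jobs is to be shared among several laboratories.
Each job brings some revenue and takes up some machine time, and each laboratory has only so much machine time to offer.
A laboratory has reason to complain if it finds, among the jobs of a competitor, a selection that it could have handled and that pays more than its own jobs.
It has the same reason if it finds such a selection among the jobs that were given to nobody.

Wu, Li and Gan~\cite{WLG} formalized this situation as \emph{budget-feasible allocation}.
Items have values and sizes, agents have budgets, and the unallocated items belong to a \emph{charity}.
Envy cannot always be avoided, so one asks for \emph{envy-freeness up to one item} (EF1): if an agent can afford a subset of another bundle, then she does not prefer that subset once its best item is taken out.
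Gan, Li and Wu~\cite{GLW} showed that a $1/2$-approximate EF1 allocation can be computed in polynomial time when valuations are identical.
Hu, Mei and Zhang~\cite{HMZ} recently obtained exact EF1 for arbitrary additive valuations, and Lim and Teh~\cite{LT} extended this to agent-specific sizes.

Much fairer allocations are known to exist.
Barman et al.~\cite{BKSS2} proved that there is always an allocation in which nobody envies an affordable \emph{proper} subset of another bundle, a property called FEFx.
Finding one is NP-hard, although a $(1-\eps)$-approximation can be found efficiently~\cite{BKSS2}, even together with EF1~\cite{LT}.
It is also NP-hard to achieve \emph{strong EF1}, where one removed item must work for all affordable subsets of a bundle at once~\cite{LT}.
The general polynomial-time guarantees thus all tolerate envy on the scale of the best item in the envied set.
They say little when that item is far more valuable than the others.
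This suggests the following question.

\begin{quote}
\emph{How far beyond EF1 can a polynomial-time algorithm go?}
\end{quote}

The hardness results exploit the difficulty of filling a knapsack exactly, which disappears if the knapsack may be slightly overfilled.
That alone does not make the known FEFx algorithm efficient, because it may still take exponentially many improving steps.
So there is a second question.

\begin{quote}
\emph{Do the exact notions become tractable when the budgets are slightly relaxed?}
\end{quote}

We answer the first question for a natural hierarchy of notions that starts at EF1.
We answer the second affirmatively for strong EF1, and for FEFx in two settings with identical valuations.

\subsection{Main Results and Techniques}

Call an allocation \emph{top-$k$ EFX} if envy towards an affordable subset of a bundle is eliminated by removing any one of the $k$ most valuable items of that subset.
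The case $k=1$ is EF1.
Our main result is that for every fixed $k$, a budget-feasible top-$k$ EFX allocation can be computed in polynomial time, for arbitrary agent-specific values, sizes and budgets.

In fact we prove an additive approximation of FEFx (Theorem~\ref{thm:main}).
The error for a set is at most $\eps$ times the gap between its $k$-th largest distinct item value and its smallest item value.
The idea is to round the value of a set at a scale that depends on the set, keeping its largest item values exact.
The rounded valuation has polynomially many values and can be maximized exactly under a budget.
The theorem also yields exact strong EF1 in polynomial time when budgets may be exceeded by a factor $1+\gamma$, for any fixed $\gamma>0$ (Corollary~\ref{cor:strong}).
Under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow linearly in $k$, already for one agent (Theorem~\ref{thm:lower}).
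So under ETH, the constant levels of the hierarchy are exactly the tractable ones.

For exact FEFx we use different arguments, in which an arbitrarily small gain in value is paid for by combinatorial progress.
If all agents have the same values, sizes and budget, we compute an FEFx allocation that exceeds the budget by a factor of at most $1+\gamma$, in polynomial time for every fixed $\gamma>0$ (Theorem~\ref{thm:uniform}).
Here an envious agent either takes a single dense item from the envied set, or takes the whole set and lowers her density requirement.

Finally, for identical valuations and arbitrary sizes and budgets, we compute in polynomial time an FEFx allocation in which every bundle fits its budget after the removal of at most three items (Theorem~\ref{thm:three}).
In the large budget setting of~\cite{GLW}, each item takes at most a $1/\kappa$ fraction of each budget.
For $\kappa>3$ we obtain a budget-feasible allocation that is exactly FEFx with respect to all sets within a $1-3/\kappa$ fraction of the budget.

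\subsection{Related Work}

EF1 goes back to Lipton et al.~\cite{LMMS}, and envy-freeness up to any item (EFX) to Caragiannis et al.~\cite{CKMPSW}.
Strong EF1 was studied under matroid constraints by Dror et al.~\cite{DFS}.
Under budgets, Barman et al.~\cite{BKSS1} computed allocations that are envy-free up to two items for identical valuations.

The closest results to ours are those of~\cite{BKSS2,HMZ,LT}.
Besides EF1, Hu et al.~\cite{HMZ} compute FEFx allocations when each agent has a constant number of distinct item values, and EFX allocations when values are proportional to sizes.
Lim and Teh~\cite{LT} combine EF1 and $(1-\eps)$-FEFx with nearly half the Nash welfare of a given allocation.
Section~\ref{sec:main} recovers all of these guarantees except the one for proportional values.
For EF1 alone, the algorithms of~\cite{HMZ,LT} are faster than ours.

Several ingredients are borrowed.
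Our main loop is the minimal envied subset procedure of Chaudhury et al.~\cite{CKMS}, as adapted to budgets in~\cite{BKSS2}.
Polynomial families of utility thresholds are used for EF1 in~\cite{HMZ,LT}, and in~\cite{EFRnew} for envy-freeness up to a random good, a notion due to Farhadi et al.~\cite{FHLSY}.
Our rounding extends that idea by means of partial enumeration~\cite{Sahni} and profit scaling~\cite{IK}.
The lower bound uses the split-and-list technique, as in~\cite{PW}.
Section~\ref{sec:large} builds on the familiar observation that adding a least valuable item to an unenvied bundle preserves EFX~\cite{PR}.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$ items.
Agent $i$ has a budget $B_i>0$, and gives each item $g$ a value $v_i(g)\ge0$ and a size $s_i(g)>0$.
All numbers are rational and given in binary.
Values and sizes extend additively to sets, and we omit the index of any quantity that is common to all agents.
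The model of~\cite{GLW} is the case of common values and common sizes.
A set $T$ \emph{fits} agent $i$ if $s_i(T)\le B_i$.
We abbreviate $T\cup\{g\}$ and $T\setminus\{g\}$ by $T+g$ and $T-g$.

An \emph{allocation} is a partition $\mathbf X=(X_0,X_1,\dots,X_n)$ of $M$, where $X_0$ belongs to the charity.
It is \emph{budget-feasible} if $X_i$ fits $i$ for every $i\in N$.
We call $v_i(X_i)$ the \emph{utility} of agent $i$, and put $N^+=N\cup\{0\}$.

\begin{definition}[Top-$k$ EFX]
An allocation is \emph{top-$k$ EFX} if $v_i(X_i)\ge v_i(T-e)$ whenever $i\in N$, $j\in N^+-i$, the set $T\subseteq X_j$ fits $i$, and $e\in T$ is such that fewer than $k$ items of $T$ are strictly more valuable to $i$ than $e$.
\end{definition}

The requirement becomes stronger as $k$ grows.
It is EF1 as in~\cite{WLG,GLW} for $k=1$, and EFX as in~\cite{HMZ} for $k=m$.

\begin{definition}[Strong EF1 and FEFx]
An allocation is \emph{strong EF1} if for all $i\in N$ and $j\in N^+-i$ with $X_j\ne\emptyset$, there is $g\in X_j$ such that $v_i(X_i)\ge v_i(T)$ for all $T\subseteq X_j-g$ that fit $i$.
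It is \emph{$\alpha$-FEFx} if $v_i(X_i)\ge\alpha\, v_i(T)$ for all $i\in N$, $j\in N^+-i$ and $T\subsetneq X_j$ that fit $i$.
For $\alpha=1$ we say \emph{FEFx}.
\end{definition}

When a result lets the bundles exceed the budgets, these definitions still refer to the original budgets.
We call a set \emph{exposed} if it is a subset of $X_0$ or a proper subset of some $X_j$ with $j\in N$.
An allocation in which no agent prefers an exposed set that fits her is FEFx.

\begin{definition}[$k$-spread]
Let $a_1>\dots>a_p$ be the distinct values that agent $i$ gives to the items of $T$.
The \emph{$k$-spread} of $T$ is $\Delta_i^k(T)=a_k-a_p$ if $p\ge k$, and $\Delta^k_i(T)=0$ otherwise.
\end{definition}

\section{Warm Up}

We first illustrate what the known guarantees permit.
Take two agents with identical valuations and budgets large enough for everything.
There are two items of value $L\ge 100/\eps$ and $100$ items of value $1$.
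Give one expensive item to each agent, and all the cheap items to agent~2.
This allocation is EF1 and $(1-\eps)$-FEFx, although the cheap items are divided as unevenly as possible.
It is not top-$2$ EFX.

There is a simple procedure that removes all such unfairness~\cite{CKMS,BKSS2}.
While somebody envies an affordable subset of the charity, choose an inclusion-minimal such subset and let an envious agent trade her bundle for it.
The procedure has two sources of inefficiency.
First, detecting envy is a knapsack problem.
Second, the number of trades can be exponential even if budgets never bind.
For example, take one agent and two copies of the items of values $1,2,\dots,2^{d-1}$.
If she holds value $x<2^d-1$ from one copy, then the subset of value $x+1$ in the other copy is a minimal envied set.
She may therefore trade $2^d-1$ times.

Ignoring gains below a factor $1+\eps$ removes both difficulties, but it also hides the cheap items in the first example.
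We need a rounding that is coarse enough to leave few utility levels and fine enough to see past the most valuable items.

\section{Computing a Top-$k$ EFX Allocation}\label{sec:main}

Fix an integer $k\ge1$ and a rational $\eps\in(0,1]$.
Algorithm~\ref{alg:main} runs the procedure above on rounded valuations $\tv_i$.
Its subroutine $\Best_i(D)$ returns a set that maximizes $\tv_i$ among the subsets of $D$ that fit $i$.

\begin{algorithm}[ht]
\small
\caption{Computing a top-$k$ EFX allocation.\label{alg:main}}
$X_0\gets M$, and $X_i\gets\emptyset$ for all $i\in N$\;
\While{some $i\in N$ has $\tv_i(\Best_i(X_0))>\tv_i(X_i)$}{
  $S\gets\Best_i(X_0)$\;
  \While{some $j\in N$ and $g\in S$ have $\tv_j(\Best_j(S-g))>\tv_j(X_j)$}{
    $S\gets\Best_j(S-g)$ and $i\gets j$\;
  }
  $X_0\gets(X_0\cup X_i)\setminus S$, and then $X_i\gets S$\;
}
\Return $\mathbf X$\;
\end{algorithm}

\subsection{Rounded Valuations and the $\Best$ Subroutine}

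In this subsection we fix an agent and drop her index.
Let $q=\lceil m/\eps\rceil$.

\begin{definition}[Pattern]
A \emph{pattern} is a tuple $\pi=(H,a,b,t)$, where $a\ge b$ are item values and $1\le t\le m$.
The component $H$ is the multiset of values of some set of items; it must have at most $k-1$ distinct elements, all greater than $a$.
A set \emph{matches} $\pi$ if it consists of a \emph{head}, whose multiset of values is $H$, and a \emph{tail} of $t$ items with values in $[b,a]$.
\end{definition}

Given a pattern $\pi$, an item $g$ with $v(g)\in[b,a]$ has the \emph{score}
$r_\pi(g)=\lfloor q(v(g)-b)/(a-b)\rfloor$ if $a>b$, and $r_\pi(g)=0$ if $a=b$.
Scores lie in $\{0,\dots,q\}$.
For a set $T$ that matches $\pi$, put
\[
v_\pi(T)=\sum_{x\in H}x+tb+\frac{a-b}{q}\sum_{g\text{ in the tail of }T}r_\pi(g).
\]
Let $\tv(\emptyset)=0$.
For $T\ne\emptyset$, let $\tv(T)$ be the maximum of $v_\pi(T)$ over the patterns that $T$ matches.
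We do not need $\tv$ to be monotone.

\begin{lemma}\label{lem:round}
Every $T\subseteq M$ satisfies $v(T)-\eps\,\Delta^k(T)\le\tv(T)\le v(T)$.
There are at most $(m+1)^{k+2}$ patterns, and $\tv$ takes at most $1+(m+1)^{k+2}(mq+1)$ values.
\end{lemma}
\begin{proof}
In $v_\pi(T)$, head items count exactly, and each tail item is rounded down by at most $(a-b)/q$.
Hence $v(T)-\eps(a-b)\le v_\pi(T)\le v(T)$.
A nonempty set $T$ with distinct values $a_1>\dots>a_p$ matches a pattern with $a=a_{\min\{k,p\}}$ and $b=a_p$.
For this pattern $a-b=\Delta^k(T)$, which proves the inequalities.

There are $m$ ways to choose an item value together with a positive multiplicity available in $M$.
So there are at most $(m+1)^{k-1}$ choices of $H$, and at most $m^3$ choices of $(a,b,t)$.
For a fixed pattern, $v_\pi(T)$ is determined by the total score, an integer between $0$ and $mq$.
\end{proof}

\begin{lemma}\label{lem:best}
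The set $\Best(D)$ and its rounded value can be computed with $O((m+1)^{k+5}q)$ arithmetic operations.
\end{lemma}
\begin{proof}
Go through all patterns whose head can be formed from $D$.
For each value in $H$, take the required number of items of that value from $D$, smallest sizes first.
No item is a candidate for both the head and the tail.
For all $c\le t$ and $x\le mq$, compute the minimum size of a set of $c$ items of $D$ with values in $[b,a]$ and total score $x$.
The usual dynamic program over the items does this in $O(m^3q)$ steps.
From the table we read off a subset of $D$ that maximizes $v_\pi$ among those that fit and match $\pi$, if there is one.
The best of these sets and $\emptyset$ maximizes $\tv$.
\end{proof}

\subsection{Fairness Analysis}

\begin{theorem}\label{thm:main}
For arbitrary agent-specific values, sizes and budgets, Algorithm~\ref{alg:main} computes a budget-feasible allocation such that
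\begin{equation}\label{eq:main}
v_i(X_i)\ge v_i(T)-\eps\,\Delta_i^k(T)
\end{equation}
for every agent $i$ and every exposed set $T$ that fits $i$.
This allocation is top-$k$ EFX.
The algorithm uses $(m+1)^{2k}\cdot\mathrm{poly}(n,m,1/\eps)$ arithmetic operations on numbers of polynomial length.
\end{theorem}
\begin{proof}
Throughout the inner loop, $S\subseteq X_0$, the set $S$ fits the current agent $i$, and $\tv_i(S)>\tv_i(X_i)$.
So each iteration of the outer loop keeps the allocation budget-feasible, strictly raises one rounded utility, and leaves the others unchanged.
By Lemma~\ref{lem:round} there are at most $n(m+1)^{k+2}(mq+1)$ iterations.
The set $S$ shrinks in every pass of the inner loop, so an iteration makes $O(nm^2)$ calls to $\Best$.
Lemma~\ref{lem:best} now gives the running time.

When a bundle $S$ is handed out, every agent $j$ has $\tv_j(T)\le\tv_j(X_j)$ for all $T\subsetneq S$ that fit her.
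This remains true afterwards, since rounded utilities never decrease.
At termination the same inequality holds for all $T\subseteq X_0$ that fit her.
Thus, for an exposed set $T$ that fits $i$, Lemma~\ref{lem:round} gives
\[
v_i(X_i)\ge\tv_i(X_i)\ge\tv_i(T)\ge v_i(T)-\eps\,\Delta_i^k(T).
\]

It remains to derive top-$k$ EFX.
Let $T\subseteq X_j$ fit $i$, and let $e\in T$ be exceeded in value by fewer than $k$ items of $T$.
Let $z$ be a least valuable item of $T$ for $i$.
If $T-z$ has $k$ distinct values, then the $k$-th largest is at most $v_i(e)$.
All values in $T-z$ are at least $v_i(z)$.
Hence $\Delta_i^k(T-z)\le v_i(e)-v_i(z)$ in every case.
The set $T-z$ is exposed, so \eqref{eq:main} yields
\begin{equation}\label{eq:mix}
v_i(T)-v_i(X_i)\le(1-\eps)\,v_i(z)+\eps\,v_i(e)\le v_i(e).
\end{equation}
That is, $v_i(X_i)\ge v_i(T-e)$.
\end{proof}

Three further guarantees follow at once.
The allocation is $(1-\eps)$-FEFx, since $\Delta_i^k(T)\le v_i(T)$.
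It is exactly FEFx if every agent has at most $k$ distinct item values.
If $\eps\le1/m$, then \eqref{eq:mix}, applied with a most valuable item $e$, bounds the envy towards $T$ by its average item value $v_i(T)/|T|$.
This is envy-freeness up to a random good for every affordable subset.

The next consequence makes essential use of $k>1$.

\begin{corollary}\label{cor:strong}
Let $0<\gamma<1$ and $k\ge1/\gamma$.
In the output of Algorithm~\ref{alg:main}, for all $i\in N$ and $j\in N^+-i$ with $X_j\neq\emptyset$, there is $g\in X_j$ such that
\[
v_i(X_i)\ge v_i(T)\qquad\text{for all }T\subseteq X_j-g\text{ with }s_i(T)\le(1-\gamma)B_i.
\]
Consequently, for every fixed $\gamma>0$, a strong EF1 allocation with $s_i(X_i)\le(1+\gamma)B_i$ for all $i$ can be computed in polynomial time.
\end{corollary}
\begin{proof}
Call an item small if its size for $i$ is at most $\gamma B_i$, and large otherwise.
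A set that fits $i$ has fewer than $k$ large items.
If $X_j$ has no small item, take any $g\in X_j$.
Then $T$ is exposed and has fewer than $k$ items, so $\Delta_i^k(T)=0$ and \eqref{eq:main} applies.
Otherwise let $g$ be a small item of $X_j$ that is most valuable to $i$.
Then $T+g$ fits $i$, and only its large items can be more valuable than $g$.
Top-$k$ EFX gives $v_i(X_i)\ge v_i(T)$.

For the last statement, apply the first one with budgets $(1+\gamma)B_i$ and with $\gamma/(1+\gamma)$ in place of $\gamma$.
\end{proof}

The welfare guarantee of~\cite{LT} carries over as well, by the argument of Barman and Suzuki~\cite{BS}.
The \emph{Nash welfare} of an allocation is the geometric mean of the utilities.

\begin{corollary}\label{cor:nash}
Given a budget-feasible allocation $\mathbf Y$, an allocation as in Theorem~\ref{thm:main} with at least $(1-\eps)/2$ times the Nash welfare of $\mathbf Y$ can be computed within the same time bound.
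\end{corollary}
\begin{proof}
First run the outer loop with two changes.
An iteration starts from $S=\Best_a(X_0\cap Y_a)$, for an agent $a$ with $\tv_a(S)>\tv_a(X_a)$.
If this inequality still holds after the inner loop, then $S$ is given to $a$, whom it fits because $S\subseteq Y_a$.
When no such iteration can start, continue with the unmodified loop.
The proof of Theorem~\ref{thm:main} is unaffected.

At the end of the first stage, each $Y_a$ is partitioned into $X_0\cap Y_a$ and some number $n_a$ of nonempty bundles, where $\sum_a n_a\le n$.
By the two changes, every part has $\tv_a$-value at most $\tv_a(X_a)$.
Since $\tv_a\ge(1-\eps)v_a$, we get $(1-\eps)v_a(Y_a)\le(n_a+1)\tv_a(X_a)$.
Rounded utilities do not decrease later, and $\prod_a(n_a+1)\le2^n$.
\end{proof}

\subsection{Tightness of the Analysis}

The exponent in Theorem~\ref{thm:main} is optimal up to a constant factor.
We use the following standard consequence of ETH: there is $\delta>0$ such that \textsc{Subset Sum} with $p$ numbers and input length $\ell$ cannot be solved in time $2^{\delta p}\ell^{O(1)}$.
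It follows from the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT, which uses two numbers per variable and two per clause.

\begin{theorem}\label{thm:lower}
Assume ETH.
There is $c>0$ such that, for every sufficiently large $k$, no algorithm computes a budget-feasible top-$k$ EFX allocation in time $O(|I|^{ck})$, where $|I|$ is the input length.
This holds even for one agent and positive item values.
\end{theorem}
\begin{proof}
Let $r=k-1\ge\max\{2,1/\delta\}$.
Take a \textsc{Subset Sum} instance with positive integers $w_1,\dots,w_p$ of total $W$ and a target $Z\le W$.
Split the indices into groups $G_0,\dots,G_{r-1}$ with at most $\lceil p/r\rceil$ members each.
Put $Y=rW+1$ and $K=(r+1)^rY$.
Each pair $(t,J)$ with $J\subseteq G_t$ receives a \emph{code}, and we define a new target:
\[
\mathrm{code}(t,J)=K+(r+1)^tY+\sum_{j\in J}w_j,
\qquad
Z^*=rK+Y\sum_{t=0}^{r-1}(r+1)^t+Z.
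\]
In a yes-instance, some $r$ codes, one per group, sum to $Z^*$.

Conversely, suppose that a multiset of codes sums to $Z^*$.
Note that $r((r+1)^{r-1}Y+W)<K$.
Hence $Z^*<(r+1)K$, so there are at most $r$ codes, and division by $K$ shows that there are exactly $r$.
Since $rW<Y$, division of the remainder by $Y$ shows that their subset sums add up to $Z$ and their terms $(r+1)^t$ add up to $\sum_{t<r}(r+1)^t$.
In base $r+1$ there are no carries, so each group occurs once.
We therefore have a yes-instance.

The single agent has budget $B=2Z^*+1$, so $4K<B<2(r+1)K$.
Choose $h^*$ with $K\le2^{h^*}<2K$.
There are three kinds of items.
\begin{itemize}
\item For each pair $(t,J)$ there are $r+1$ \emph{code items} of size and value $2\,\mathrm{code}(t,J)$.
\item For $1\le h\le h^*$ there are two \emph{guards} of size and value $B-2^h$.
\item For $0\le h\le h^*$ there are $2r+2$ \emph{fillers} of size $2^h$. All fillers have the same value, and their total value is $1/2$.
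\end{itemize}
A set that fits has at most $r$ code items and misses some filler of size $2^{h^*}$.
If it has a guard, then it has no code item and no second guard.

Let $(X_0,X_1)$ be budget-feasible and top-$k$ EFX.
Let $f$ be a smallest filler in $X_0$, of size $2^h$.
Suppose $h\ge1$.
Then $X_1$ contains all $2r+2\ge6$ fillers of size $2^{h-1}$, so
\[
v(X_1)\le B-3\cdot2^h+\tfrac12<B-2^h.
\]
But $X_0$ contains a guard of value $B-2^h$, and this guard fits together with $f$.
Removing $f$ from this pair contradicts top-$k$ EFX.
Hence $f$ has size $1$.

In a yes-instance, $X_0$ contains $r$ code items of total size $2Z^*$, because it contains a copy of every code item.
Together with $f$ they form a set of $k$ items that fits.
Therefore $v(X_1)\ge2Z^*$.
Conversely, suppose $v(X_1)\ge2Z^*$.
Then the items of $X_1$ other than fillers have total value $B-1$ or $B$.
They cannot consist of a single guard, so they are code items.
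Their total is even and thus equals $2Z^*$, so we have a yes-instance.

For fixed $k$, both the length of the instance and the time to construct it are $2^{p/r}\ell^{O(1)}$.
With $c=\delta/2$, an $O(|I|^{ck})$-time algorithm would solve \textsc{Subset Sum} in time $2^{\delta p}\ell^{O(1)}$.
\end{proof}

In particular, under ETH no polynomial-time algorithm guarantees top-$k(m)$ EFX for a function $k(m)$ that tends to infinity.

\section{FEFx Allocations for Identical Budgets}\label{sec:uniform}

For agents with the same values, sizes and budget $B$, Gan et al.~\cite{GLW} computed an exact EF1 allocation.
FEFx is NP-hard here, since already EFX is NP-hard for one agent~\cite{HMZ}.
An arbitrarily small fixed relaxation of the budget removes this barrier.

\begin{theorem}\label{thm:uniform}
Suppose that all agents have the same values, sizes and budget $B$, and let $0<\gamma\le1$ be rational.
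Algorithm~\ref{alg:uniform} computes an allocation with $s(X_i)\le(1+\gamma)B$ for all $i\in N$, in which no agent prefers a proper subset of any agent's bundle, or a subset of $X_0$ of size at most $B$.
In particular, the allocation is FEFx.
The algorithm uses $\mathrm{poly}(n)\cdot(m+1)^{O(1/\gamma)}$ arithmetic operations.
\end{theorem}

Let $\sigma=\gamma B/4$.
In this section an item is \emph{small} if its size is at most $\sigma$, and \emph{large} otherwise.
A set of size at most $B+\sigma$ has at most $K=\lceil4/\gamma\rceil+1$ large items.

We use two subroutines.
The subroutine $\Find(D)$ rounds all sizes down to multiples of $\sigma/m$ and solves the resulting knapsack problem on $D$ exactly, by dynamic programming over sizes.
Its output has size at most $B+\sigma$ and is worth at least as much as every subset of $D$ of size at most $B$.
For $v(D)>u$, the subroutine $\Trim(D,u)$ deletes items from $D$ one by one, for as long as some deletion keeps the value above $u$.
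All proper subsets of its output have value at most $u$.

The numbers in
\[
\Lambda=\bigl\{\,v(H)+j\cdot v(g)/m \;:\; H\subseteq M,\ |H|\le K,\ g\in M,\ j\in\{0,\dots,m^2+1\}\,\bigr\}
\]
cut $[0,\infty)$ into intervals, closed on the left and open on the right, which we call \emph{cells}.
There are $(m+1)^{O(1/\gamma)}$ cells.
The difficulty lies in the improvements that stay within one cell.

\begin{lemma}\label{lem:cell}
Suppose that $s(T)\le B+\sigma$, and that $u<v(T)$ lie in the same cell.
Then this cell has finite length $\delta$, and $T$ contains a small item of value at least $m\delta$.
\end{lemma}
\begin{proof}
Let $H$ be the set of large items in $T$.
We have $v(H)\in\Lambda$ and $v(T)\notin\Lambda$, so $T$ has a small item of positive value.
Let $g$ be its most valuable small item.
Then $v(H)<v(T)\le v(H)+m\,v(g)$.
So $v(T)$ lies between two elements of $\Lambda$ at distance $v(g)/m$, and $\delta\le v(g)/m$.
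\end{proof}

Each agent $i$ keeps a threshold $p_i$ on the size per unit of value that she accepts in a single item.
The setting $p_i=-1$ means that she accepts none.
Lemma~\ref{lem:cell} ensures that the item $e$ in Algorithm~\ref{alg:uniform} exists.

\begin{algorithm}[ht]
\small
\caption{FEFx for identical agents with a relaxed budget.\label{alg:uniform}}
$X_0\gets M$, and $X_i\gets\emptyset$, $p_i\gets-1$ for all $i\in N$\;
\While{$v(\Find(X_0))>\min_{i\in N}v(X_i)$}{
  Let $i$ be an agent of minimum utility, and $u\gets v(X_i)$\;
  $S\gets\Trim(\Find(X_0),u)$\;
  \If{$v(S)$ lies in the cell of $u$}{
    Let $\delta$ be the length of this cell\;
    Let $e$ minimize $s(e)/v(e)$ among the small items of $S$ of value at least $\delta$\;
    \eIf{$s(e)/v(e)\le p_i$}{
      $S\gets\Trim(X_i+e,u)$ \tcp*{insertion}
    }{
      $p_i\gets s(e)/v(e)$ \tcp*{restart}
    }
  }
  \lIf{$v(S)$ does not lie in the cell of $u$}{$p_i\gets-1$}
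  $X_0\gets(X_0\cup X_i)\setminus S$, and then $X_i\gets S$\;
}
\Return $\mathbf X$\;
\end{algorithm}

Every iteration strictly raises the utility of agent $i$.
An insertion adds $e$ to her bundle and removes a set $R\subseteq X_i$, with a \emph{gain} $v(e)-v(R)>0$.
It may increase the size of the bundle, but the next lemma bounds the total increase.

\begin{lemma}\label{lem:size}
Every bundle handed out by Algorithm~\ref{alg:uniform} has size at most $B+4\sigma$.
\end{lemma}
\begin{proof}
Only bundles produced by insertions need an argument.
Consider an insertion by agent $i$, and let $p=p_i>0$ be her threshold at that moment.
It was set by a restart, in which she received some set $T$.
Since then she has made only insertions, and her utility has stayed in one cell, of length $\delta$.
By Lemma~\ref{lem:cell} and the choice of $p$, we have $p\le\sigma/(m\delta)$.

Let $\varphi(x)=\min\{px,\sigma\}$, a subadditive function on $[0,\infty)$.
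Give each item the charge $c(g)=\max\{s(g),\varphi(v(g))\}$, and extend $c$ additively.
A large item has $c(g)=s(g)$.
So does a small item of $T$ with $v(g)\ge\delta$, because $p\,v(g)\le s(g)$.
Every other item of $T$ has $c(g)\le s(g)+p\delta$.
Thus
\[
c(T)\le s(T)+mp\delta\le B+2\sigma.
\]

An inserted item $e$ is small and satisfies $s(e)\le p\,v(e)$, so $c(e)=\varphi(v(e))$.
If the insertion removes $R$ and has gain $x$, then
\[
c(e)\le\varphi(x)+\sum_{g\in R}\varphi(v(g))\le\varphi(x)+c(R).
\]
So the charge of the bundle grows by at most $\varphi(x)$.
The earlier insertions since the restart have total gain less than $\delta$, and together add at most $p\delta\le\sigma$.
The current insertion adds at most $\sigma$.
The lemma follows, since sizes are at most charges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Lemma~\ref{lem:size} gives the bound on sizes.
When a bundle is handed out, its proper subsets are worth at most the minimum utility, which never decreases.
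The stopping condition gives the guarantee towards the charity.

For the running time, fix an agent and consider the period during which her utility lies in one cell.
Each restart strictly increases $p_i$ to one of at most $m$ ratios, so there are at most $m$ restarts.
An insertion that stays in the cell has $R\ne\emptyset$, because $v(e)\ge\delta$.
If $|R|\ge2$, the cardinality of the bundle drops, which happens at most $m$ times without an intervening restart.
If $|R|=1$, one item is replaced by a strictly more valuable one.
This increases the sum of the positions of her items in the order of increasing value, which happens at most $m^2$ times in a row.
Hence she is updated $O(m^4)$ times per cell, and there are $O(nm^4|\Lambda|)$ iterations in total.
\end{proof}

Running the algorithm with budget $B/(1+\gamma)$ gives a budget-feasible allocation.
It is exactly FEFx between the agents, and nobody envies a subset of the charity of size at most $B/(1+\gamma)$.

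\section{Large Budget Setting}\label{sec:large}

We now keep the common valuation $v$, but allow arbitrary budgets and agent-specific sizes.
A set \emph{$c$-fits} agent $i$ if it fits her after at most $c$ of its items are removed.
The following theorem needs no assumption on sizes, and is most useful when items are small relative to the budgets.

\begin{theorem}\label{thm:three}
For identical valuations and arbitrary sizes and budgets, Algorithm~\ref{alg:three} computes in polynomial time an allocation in which each $X_i$ $3$-fits agent $i$, and no agent prefers an exposed set that fits her.
In particular, the allocation is FEFx.
\end{theorem}

\subsection{Computation of an FEFx Allocation}

For each agent $i$, fix an order of $M$ by non-increasing density $v(g)/s_i(g)$.
Let $\Greedy_i(D)$ consist of those $g\in D$ whose predecessors in $D$ together fit $i$.
This is a prefix of $D$ that $1$-fits $i$, and it either equals $D$ or has size greater than $B_i$.
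Hence
\begin{align}
v(\Greedy_i(D))&\ge v(T) &&\text{for all $T\subseteq D$ that fit $i$,}\label{eq:g1}\\
\Greedy_i(D')&\supseteq\Greedy_i(D)\cap D' &&\text{for all $D'\subseteq D$.}\label{eq:g2}
\end{align}
Let $\Pack_i(D)$ be $\Greedy_i(D)$ together with a most valuable remaining item of $D$, if there is one.
This set $2$-fits $i$.

Relative to the current allocation, agent $i$ \emph{covets} $D$ if $v(\Pack_i(D))>v(X_i)$.
A set is \emph{safe} if no agent prefers a proper subset of it that fits her.
Subsets of safe sets are safe, and safe sets stay safe when utilities increase.

\begin{lemma}\label{lem:safe}
If nobody covets $D$, and $z\notin D$ satisfies $v(z)\le v(g)$ for all $g\in D$, then $D+z$ is safe.
\end{lemma}
\begin{proof}
Let $T\subsetneq D+z$ fit agent $i$.
The set $T$ misses an item of value at least $v(z)$, so $v(T)\le v(D)$.
If $\Greedy_i(D)=D$, this gives $v(T)\le v(\Pack_i(D))$.
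Otherwise $\Pack_i(D)$ has an additional item, and \eqref{eq:g1} gives
\[
v(T)\le v(T-z)+v(z)\le v(\Greedy_i(D))+v(z)\le v(\Pack_i(D)).
\]
In both cases $v(T)\le v(X_i)$, since $i$ does not covet $D$.
\end{proof}

Each iteration of Algorithm~\ref{alg:three} selects an item $z$ of the charity.
An agent $i$ is then \emph{open} if $X_i$ $2$-fits her and contains no item of value less than $v(z)$.
The algorithm looks for an open agent whose bundle nobody covets, and adds $z$ to that bundle.
If the search meets an agent who is not open, bundles are shifted along the search path instead.

\begin{algorithm}[ht]
\small
\caption{FEFx for identical valuations with at most three excess items per agent.\label{alg:three}}
$X_0\gets M$, and $X_i\gets\emptyset$ for all $i\in N$\;
\While{some $j\in N$ has $v(\Greedy_j(X_0))>v(X_j)$}{
  List $X_0$ by non-increasing value\;
  Let $P$ be the shortest prefix coveted by some agent $i_1$, and let $z$ be its last item\;
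  $r\gets1$\;
  \While{$i_r$ is open and some agent covets $X_{i_r}$}{
    Let $i_{r+1}$ be such an agent, and $r\gets r+1$\;
  }
  \eIf{$i_r$ is open}{
    Move $z$ from $X_0$ to $X_{i_r}$ \tcp*{addition}
  }{
    Simultaneously set $X_{i_1}\gets\Pack_{i_1}(P)$ and $X_{i_{t+1}}\gets\Pack_{i_{t+1}}(X_{i_t})$ for $1\le t<r$\;
    $X_0\gets M\setminus\bigcup_{i\in N}X_i$ \tcp*{shift}
  }
}
\Return $\mathbf X$\;
\end{algorithm}

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg:three} is well defined, and utilities never decrease.
After every iteration, each $X_i$ with $i\in N$ is safe and $3$-fits $i$.
\end{lemma}
\begin{proof}
Agent $j$ covets $X_0$ and nobody covets $\emptyset$, so $P$ exists and is nonempty.
An agent who covets $X_{i_t}$ has utility less than $v(X_{i_t})$.
So utilities strictly decrease along $i_1,i_2,\dots$, these agents are distinct, and the inner loop ends.

In an addition, the recipient is open and nobody covets her bundle.
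Her new bundle $3$-fits her, and it is safe by Lemma~\ref{lem:safe}.

In a shift, each agent on the path receives a more valuable bundle that $2$-fits her.
These bundles are subsets of the disjoint sets $P,X_{i_1},\dots,X_{i_{r-1}}$.
The old bundles are safe by induction.
The set $P$ is safe by Lemma~\ref{lem:safe}, because nobody covets $P-z$.
\end{proof}

\subsection{Running Time Analysis}

The item $z$ may be worth very little compared with every utility.
We therefore measure progress by the differences $d_j=v(X_0)-v(X_j)$.
Since valuations are identical, $v(X_0)=v(M)-\sum_{i\in N}v(X_i)$.
So no $d_j$ ever increases.

\begin{lemma}\label{lem:progress}
At the start of an iteration, the agent $j$ of the loop condition satisfies $0<d_j\le m^2\,v(z)$.
\end{lemma}
\begin{proof}
The loop condition gives $d_j>0$.
Let $D=P-z$ and $G=\Greedy_j(D)$.
Every item of $X_0\setminus D$ is worth at most $v(z)$.
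By \eqref{eq:g2},
\[
v(G)\ge v(\Greedy_j(X_0))-m\,v(z)>v(X_j)-m\,v(z).
\]
Agent $j$ does not covet $D$.
Hence $v(G)\le v(X_j)$, and $v(G)+v(g)\le v(X_j)$ for every $g\in D\setminus G$.
It follows that every item of $X_0\setminus G$ is worth at most $m\,v(z)$.
Therefore $v(X_0)\le v(G)+m^2v(z)\le v(X_j)+m^2v(z)$.
\end{proof}

\begin{lemma}\label{lem:shifts}
At any time, the number of shifts made so far is at most $m+1$ times the number of additions.
\end{lemma}
\begin{proof}
Give $X_i$ rank $0$ if it does not $2$-fit $i$, and otherwise rank
\[
1+\bigl|\{g\in M: v(g)<v(h)\text{ for all }h\in X_i\}\bigr|.
\]
The total rank of the agents' bundles starts at its maximum $n(m+1)$, and an addition lowers it by at most $m+1$.
It suffices to show that a shift raises it by at least one.

For $t<r$, the new bundle of $i_{t+1}$ $2$-fits her and is a subset of the old bundle of $i_t$.
Its rank is thus at least the rank of that old bundle.
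The new bundle of $i_1$ has rank at least $\rho=1+|\{g\in M:v(g)<v(z)\}|$.
Agent $i_r$ is not open, so her old bundle either has rank $0$ or contains an item of value less than $v(z)$.
In both cases its rank is less than $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Scale the values to integers.
We may assume $v(M)\ge1$, since otherwise the loop is never entered.
Charge each addition to the agent $j$ of the loop condition.
By Lemma~\ref{lem:progress}, we have $d_j\ge1$ beforehand, and the addition lowers $d_j$ by at least $v(z)\ge d_j/m^2$.
Initially $d_j=v(M)$, so at most $1+m^2\ln v(M)$ additions are charged to $j$.
By Lemma~\ref{lem:shifts} there are $O(nm^3(1+\log v(M)))$ iterations, and each takes polynomial time.

At termination, Lemma~\ref{lem:inv} gives the claims about the agents' bundles.
By \eqref{eq:g1} and the stopping condition, no agent prefers a subset of $X_0$ that fits her.
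\end{proof}

\begin{corollary}
Suppose that valuations are identical and that $s_i(g)\le B_i/\kappa$ for all $i$ and $g$, where $\kappa>3$.
Then one can compute in polynomial time a budget-feasible allocation with $v(X_i)\ge v(T)$ for every agent $i$ and every exposed set $T$ with $s_i(T)\le(1-3/\kappa)B_i$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:three} with the budgets $(1-3/\kappa)B_i$.
Three excess items have total size at most $3B_i/\kappa$.
\end{proof}

\section{Conclusion and Future Directions}

Without relaxing any budget, top-$k$ EFX can be achieved in polynomial time for every fixed $k$, and under ETH not for growing $k$.
With relaxed budgets, exact strong EF1 becomes tractable for all additive valuations, and exact FEFx becomes tractable in two settings with identical valuations.

Our FEFx results do not cover heterogeneous valuations.
Even for identical valuations, we do not know whether a factor $1+\gamma$ suffices when budgets differ and items may be large.
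It would also be interesting to make the running times in Corollary~\ref{cor:strong} and Theorem~\ref{thm:uniform} polynomial in $1/\gamma$, and to reduce the three excess items of Theorem~\ref{thm:three} to one.

\begin{thebibliography}{99}
\small
\bibitem{BKSS1} S.~Barman, A.~Khan, S.~Shyam, and K.~V.~N. Sreenivas. Finding fair allocations under budget constraints. In \emph{AAAI}, 2023. arXiv:2208.08168.
\bibitem{BKSS2} S.~Barman, A.~Khan, S.~Shyam, and K.~V.~N. Sreenivas. Guaranteeing envy-freeness under generalized assignment constraints. In \emph{EC}, 2023. arXiv:2305.01339.
\bibitem{BS} S.~Barman and M.~Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461.
\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Trans. Economics and Computation}, 7(3), 2019.
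\bibitem{CKMS} B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM J. Computing}, 50(4), 2021.
\bibitem{EFRnew} \emph{Computing envy-free allocations up to a random good}. Preprint, arXiv:2612.49635.
\bibitem{DFS} A.~Dror, M.~Feldman, and E.~Segal-Halevi. On fair division under heterogeneous matroid constraints. In \emph{AAAI}, 2021.
\bibitem{FHLSY} A.~Farhadi, M.~Hajiaghayi, M.~Latifian, M.~Seddighin, and H.~Yami. Almost envy-freeness, envy-rank, and Nash social welfare matchings. In \emph{AAAI}, 2021.
\bibitem{GLW} J.~Gan, B.~Li, and X.~Wu. Approximately envy-free budget-feasible allocation. arXiv:2106.14446, 2021.
\bibitem{HMZ} T.~Hu, L.~Mei, and G.~Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740, 2026.
\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM}, 22(4), 1975.
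\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Computer and System Sciences}, 63(4), 2001.
\bibitem{LT} E.~Lim and N.~Teh. Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488, 2026.
\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.
\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM J. Discrete Mathematics}, 34(2), 2020.
\bibitem{Sahni} S.~Sahni. Approximate algorithms for the 0/1 knapsack problem. \emph{J. ACM}, 22(1), 1975.
\bibitem{WLG} X.~Wu, B.~Li, and J.~Gan. Budget-feasible maximum Nash social welfare is almost envy-free. In \emph{IJCAI}, 2021. arXiv:2012.03766.
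\end{thebibliography}

\end{document}
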